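# SEMI-DEFINITE PROGRAMMING WITH RANDOM COLUMNS: A SIMPLEX-LIKE ALGORITHM WITH A SQUARE-ROOT NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

We study semi-definite programs of order $n$ with $m$ equality constraints, with strictly feasible primal and dual. We first show that when such a program is restricted to enough Gaussian columns, its reduced cost is, with constant probability, a direction of substantial increase for the determinant of the dual slack. We then derive a Simplex-like algorithm that visits basic solutions and forms no Newton system. From a well-centered dual point, it reaches relative accuracy $\epsilon$ after an expected $O(\sqrt{n\log n}\,\log(n/\epsilon))$ ordinary linear programs, each with $O(m)$ columns. If $O(k+m\log n)$ columns are grouped into semi-definite blocks of order $k$, with $k$ at least a constant times $\log n$, the count falls to $O(\sqrt{n/k}\,\log(n/\epsilon))$. These bounds count exactly solved restricted programs, not pivots or arithmetic operations.

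KEYWORDS: Semi-definite programming, simplex algorithm, column generation, reduced cost, random subspaces

## 1. INTRODUCTION

Lasserre [12] and Pataki [15] carried basic solutions, reduced costs and pivoting over from Linear Programming (LP) to semi-definite programming. In [12] the resulting algorithm is shown to converge asymptotically, and its efficiency relative to interior point methods is left open. The latter need $O(\sqrt n\log(1/\epsilon))$ iterations from a centered start [14].

The practical form of the Simplex idea is *column generation*: restrict the matrix variable to a small cone, solve the restricted program, and use its reduced cost to choose the next cone (see e.g. [1], [2], [11]). The polynomial bounds that we know for such inner approximations rely on additional barrier centering steps [10], [17]. With blocks of order $k$, the bound in [10] is $O\big(\binom{n-1}{k-1}n^{3/2}\log(n/\epsilon)\big)$ iterations.

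We show that column generation alone can match the interior point bound up to logarithms, and go below it. The rule is as follows. Given a dual slack $S\succ0$, draw the columns from the Gaussian law with covariance $S^{-1}$. Solve the restricted program and let $R$ be its reduced cost. Replace $S$ by $(S+tR)/(1+t)$, where $t\in[0,1]$ maximizes $\det(S+tR)$.

Assuming strict feasibility and a well-centered start, we prove the following expected bounds for relative accuracy $\epsilon$:

- $O(\sqrt{n\log n}\,\log(n/\epsilon))$ rounds when each restricted program is a standard LP with $m$ rows and $O(m)$ columns.
- $O(\sqrt{n/k}\,\log(n/\epsilon))$ rounds with $\lceil c_1m\log n/k\rceil$ blocks of order $k\ge c_1\log n$, where $c_1$ is an absolute constant. For $k\ge c_1m\log n$, a round is the optimization over one face of the feasible set.
- $O(n\log(n/\epsilon))$ and $O((n/k)\log(n/\epsilon))$ rounds, respectively, if arbitrary further columns are kept, for instance the previous optimal basis.

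No non-degeneracy or strict complementarity is needed. Theorem 4.1 also covers an arbitrary strictly feasible dual start. The Appendix shows that the factor $\sqrt{n/k}$ is exact for this algorithm, and that fewer than $m$ columns may not suffice.

The closest earlier work is the affine-scaling method of Renegar and Sondjaja [16]. It also moves toward the optimum of a relaxation, there a quadratic cone, and takes $O(\sqrt n\log(1/\epsilon))$ iterations. Solving a random subprogram and then reweighting is Clarkson's idea for LP [5], and averaging dual prices is a known stabilization device [21]. One-shot sketches of semi-definite programs are studied in [3], and Gaussian tests for the semi-definiteness of one fixed matrix in [13]. Our main new tool is Theorem 3.4, which holds simultaneously for all possible reduced costs. For the best arithmetic running times, and for barriers adapted to $m\ll n$, see [9], [18], [23]. We claim no improvement of those running times.

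## 2. NOTATION AND PRELIMINARIES

The following notation is used throughout, with $n\ge2$ and $m\ge1$:

- $\langle X,Y\rangle=\operatorname{tr}(XY)$, for real symmetric $(n,n)$ matrices.
- $\|\cdot\|_F$, $\|\cdot\|$: the Frobenius and spectral norms.
- $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$, where the symmetric matrices $A_i$ are linearly independent.
- $S(y)=C-\mathcal A^*y$: the dual slack.
- $p=1/150$ and $c_0=2^{-14}$. Constants implied by $O(\cdot)$ are absolute, and none has been optimized.

Consider the program and its dual

$$
P\ \begin{cases}\min\ \langle C,X\rangle\\ \mathcal AX=b\\ X\succeq0\end{cases}
\qquad\qquad
P^*\ \begin{cases}\max\ b^Ty\\ S(y)\succeq0.\end{cases}
$$

If $\mathcal AX=b$, then for every $y$, feasible or not,

$$\langle X,S(y)\rangle=\langle C,X\rangle-b^Ty. \tag{1}$$

ASSUMPTION A: *A point $y_0$ with $S_0:=S(y_0)\succ0$ is given, and $P$ has a feasible solution $X_0\succ0$.*

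The algorithm does not need to know $X_0$. Put

$$\gamma_0:=\langle X_0,S_0\rangle,\qquad \Delta_0:=n\log(\gamma_0/n)-\log\det(X_0S_0)\ \ge0 .$$

The number $\Delta_0$ vanishes exactly on the central path. It also appears in the classical bound $O(\sqrt n\log(\gamma_0/\epsilon)+\Delta_0)$ for potential reduction methods [14], [22]. We call the start *well-centered* if $\Delta_0=O(\sqrt n)$. *Relative accuracy* is the duality gap divided by $\gamma_0$.

A *basic solution* is an extreme point of the feasible set of $P$. Any feasible $X$ can be *purified* into a basic solution of no larger cost [12]. Indeed, if $X$ is not basic, there is a symmetric $U\neq0$ with $\mathcal AU=0$, $\operatorname{range}U\subset\operatorname{range}X$ and $\langle C,U\rangle\le0$. As $\langle S_0,U\rangle=\langle C,U\rangle$, we have $U\not\succeq0$. Moving along $U$ to the boundary therefore lowers the rank.

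We shall use Warren's theorem [20] in the form given in [7]: *if $r\ge v$, then $r$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDr/v)^v$ sign patterns in $\{-,0,+\}^r$.*

## 3. RESTRICTED PROGRAMS

In this section we define the restricted program and its reduced cost. We then prove two properties of random restrictions. Their dual feasible set is small enough that every reduced cost is useful (Theorem 3.4). It is also large enough to contain a prescribed point well outside the semi-definite cone (Proposition 3.5).

### 3.1. Existence of a Reduced Cost

Let $\mathcal G$ be a finite family of matrices with $n$ rows, each of full column rank. Define

$$
P(\mathcal G)\ \begin{cases}\min\ \langle C,X\rangle\\ \mathcal AX=b\\ X=\sum_{G\in\mathcal G}GZ_GG^T,\ \ Z_G\succeq0\end{cases}
\qquad
P^*(\mathcal G)\ \begin{cases}\max\ b^Ty\\ G^TS(y)G\succeq0,\ \ G\in\mathcal G.\end{cases}
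$$

Every feasible solution of $P(\mathcal G)$ is feasible in $P$.

PROPOSITION 3.1. *Under Assumption A, at least one of the following holds.*

*(a) $P(\mathcal G)$ and $P^*(\mathcal G)$ have optimal solutions $X'$ and $y'$, with $\langle C,X'\rangle=b^Ty'$.*

*(b) There is $h\ne0$ with $b^Th\ge0$ and $G^T(-\mathcal A^*h)G\succeq0$ for all $G\in\mathcal G$.*

*Proof.* The point $y_0$ is strictly feasible in $P^*(\mathcal G)$. Take a maximizing sequence $y_i$ with $b^Ty_i\ge b^Ty_0$. If it is bounded, the dual optimum is attained, and (a) follows from conic duality under Slater's condition. Otherwise, pass to a subsequence with $|y_i|\to\infty$ and $y_i/|y_i|\to h$. This $h$ satisfies (b). □

The *reduced cost* is $R:=S(y')$ in case (a) and $R:=-\mathcal A^*h$ in case (b). In both cases

$$R\in\operatorname{span}\{C,A_1,\dots,A_m\},\qquad G^TRG\succeq0\quad(G\in\mathcal G). \tag{2}$$

In case (a), $R\succeq0$ implies that $X'$ is optimal in $P$. In case (b), $R\neq0$ and $\langle X_0,R\rangle=-b^Th\le0$, so $R\not\succeq0$.

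*Comparison with standard LP.* If each $G$ is a single vector $g$, then $P(\mathcal G)$ is a standard LP with columns $(g^TA_ig)_i$ and costs $g^TCg$. The number $g^TRg$ is the usual reduced cost of the column $g$. If this LP is infeasible, Phase I of the Simplex method supplies $h$.

### 3.2. The Gain of a Matrix and Pivoting

For a symmetric matrix $B$, let

$$f_B(t):=\log\det(I+tB),\qquad \psi(B):=\sup\{f_B(t)\mid t\ge0,\ I+tB\succ0\}.$$

We call $\psi(B)$ the *gain* of $B$. It is nonnegative and unchanged by positive scaling of $B$. It is infinite if $B\succeq0$ and $B\ne0$. If $B\not\succeq0$, the strictly concave function $f_B$ attains it at a unique point.

Call $B$ *balanced* if $B\neq0$ and $\operatorname{tr}B\le\|B\|_F/16$.

LEMMA 3.2. *If $B$ is balanced and $g$ is a standard Gaussian vector, then $\Pr(g^TBg<0)\ge p$. If $B\neq0$ is not balanced, then $\psi(B)\ge2^{-10}$.*

*Proof.* Normalize so that $\|B\|_F=1$. The variable $Q=g^TBg-\operatorname{tr}B$ has $EQ=0$, $EQ^2=2$ and $EQ^4=12+48\operatorname{tr}B^4\le60$. Hölder's inequality gives $E|Q|\ge2^{3/2}/\sqrt{60}>0.36$. Hence, by Cauchy–Schwarz,

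$$0.18\le E\max(-Q,0)\le\tfrac1{16}+\sqrt{2\Pr(Q<-\tfrac1{16})}.$$

Thus $\Pr(Q<-1/16)\ge p$, which proves the first claim. For the second, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $f_B(1/32)\ge 2^{-9}-2^{-10}$. □

If $g^TBg>0$, *pivoting* on $g$ produces the Schur complement

$$B/g:=B-\frac{Bgg^TB}{g^TBg}\ \preceq B .$$

The next lemma identifies a set of vectors, of Gaussian measure at least $p$, on which every possible pivot lowers the gain by a constant. It is in the spirit of the barrier argument of [19].

LEMMA 3.3. *Let $B\not\succeq0$. Let $t_B=0$ if $B$ is balanced, and let $t_B$ be the maximizer of $f_B$ otherwise. Then $\Lambda:=B(I+t_BB)^{-1}$ is balanced, and*

$$g^T\Lambda g<0<g^TBg\quad\Longrightarrow\quad\psi(B/g)\le\psi(B)-c_0 .$$

*Proof.* If $B$ is balanced, then $\Lambda=B$ and there is nothing to prove. Otherwise $\psi(B)\ge2^{-10}$, so $t_B>0$, and after scaling we may take $t_B=1$. Then $\operatorname{tr}\Lambda=f_B'(1)=0$, so $\Lambda$ is balanced.

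Let $\lambda_i$ be the eigenvalues of $\Lambda$, and let $r=\|\Lambda\|_F$. If $r\le1/2$, then

$$\psi(B)=-\sum_i\log(1-\lambda_i)\le\sum_i(\lambda_i+\lambda_i^2)=r^2 .$$

Hence $r\ge1/32$ in all cases. Put $\delta:=1/(64r)\le1/2$. We have

$$I+(1-\delta)B=(I+B)(I-\delta\Lambda),\qquad\|\delta\Lambda\|_F=1/64. \tag{3}$$

Since $\log(1-x)\le-x-x^2/4$ for $|x|\le1/2$, it follows that

$$f_B(1-\delta)\le\psi(B)-\tfrac14\,64^{-2}=\psi(B)-c_0. \tag{4}$$

Now let $g^T\Lambda g<0<g^TBg$, and let $t\ge0$ satisfy $I+t(B/g)\succ0$. Then $I+tB\succ0$, and the rank-one determinant formula gives

$$f_{B/g}(t)=f_B(t)+\log(1-q(t)),\qquad q(t):=\frac{t\,g^TB^2(I+tB)^{-1}g}{g^TBg}.$$

The function $q$ is nonnegative and nondecreasing. As $B^2(I+B)^{-1}=B-\Lambda$, we have $q(1)>1$.

If $t\le1-\delta$, then $f_{B/g}(t)\le f_B(t)\le f_B(1-\delta)$, and (4) applies. If $t\ge1-\delta$, then (3) gives

$$q(t)\ge q(1-\delta)\ge\tfrac12\cdot\tfrac{64}{65}\,q(1)>\tfrac13 ,$$

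so $f_{B/g}(t)\le\psi(B)+\log(2/3)\le\psi(B)-c_0$. □

### 3.3. The Gain of a Reduced Cost

Let $\Gamma_1,\dots,\Gamma_J$ be independent $(n,k)$ matrices with independent standard Gaussian entries, where $1\le k\le n$. Let $N=Jk$ be the total number of columns. Fix an absolute constant $\eta\in(0,1/2)$ with $\eta\log(e/\eta)\le p/24$. For a large absolute constant $c_1$ we consider two regimes:

- **(H1)** $N\ge c_1m$. Here we put $s:=1$.
- **(H2)** $k\ge c_1\log n$ and $N\ge c_1m\log n$. Here we put $s:=1+\lfloor\eta k\rfloor$.

In either regime let $\kappa:=c_0s$. Thus $c_0\le\kappa\le k$, and $\kappa\ge c_0\eta k$ under (H2).

THEOREM 3.4. *Let $L$ be a space of symmetric matrices that contains $I$ and has dimension at most $m+1$. Assume (H1) or (H2). With probability at least $1/2$, every nonzero $M\in L$ with $\Gamma_j^TM\Gamma_j\succeq0$ for all $j$ satisfies $\psi(M)\ge\kappa$.*

*Proof.* **i) Reduction to strict inequalities.** It suffices to treat those $M\in L$ with $\Gamma_j^TM\Gamma_j\succ0$ for all $j$. To see this, let $M$ be as in the statement. We may assume $M\not\succeq0$. The $\Gamma_j$ have full column rank almost surely, so $M+\alpha I$ satisfies the strict inequalities for $\alpha>0$. As $\alpha\downarrow0$, the maximizers of $f_{M+\alpha I}$ stay bounded. A limit point $t$ satisfies $I+tM\succeq0$ and $\det(I+tM)\ge e^\kappa$, so $\psi(M)\ge\kappa$.

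**ii) Pivoting within a block.** Suppose that $M\in L$ has $\Gamma_j^TM\Gamma_j\succ0$ for all $j$, and that $\psi(M)<c_0s$. Then $M\not\succeq0$. For a set $T$ of columns of one block, forming a matrix $\Gamma_T$, put

$$M/T:=M-M\Gamma_T(\Gamma_T^TM\Gamma_T)^{-1}\Gamma_T^TM,\qquad M/\emptyset:=M .$$

Since $M/T\preceq M$, we have $M/T\not\succeq0$. Let $g$ be another column of the same block. Positive definiteness of $\Gamma_j^TM\Gamma_j$ gives $g^T(M/T)g>0$, and the quotient formula for Schur complements gives $(M/T)/g=M/(T\cup\{g\})$.

In block $j$, choose a set $T_j$ that is maximal subject to

$$\psi(M/T_j)<c_0(s-|T_j|).$$

The empty set satisfies this inequality, and $\psi\ge0$ forces $|T_j|\le s-1$. Put

$$B_j=M/T_j,\qquad t_j=t_{B_j},\qquad \Lambda_j=B_j(I+t_jB_j)^{-1}.$$

By Lemma 3.3 and maximality, $\Lambda_j$ is balanced and

$$g^T\Lambda_jg\ge0\quad\text{for every column $g$ of $\Gamma_j$ outside $T_j$}. \tag{5}$$

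If $s=1$, then $T_j=\emptyset$. In that case $M$ is balanced by Lemma 3.2, so $t_j=0$.

**iii) The probability of (5).** Fix index sets $T_1,\dots,T_J$ of size at most $s-1$, and condition on their columns. There remain $N'\ge N/2$ independent *free* columns. Call $\theta=(M,t_1,\dots,t_J)$, with $M\in L$, *admissible* if for every $j$

$$\Gamma_{T_j}^TM\Gamma_{T_j}\succ0,\qquad I+t_jB_j\succ0,\qquad \Lambda_j\text{ is balanced}.$$

Here $B_j=M/T_j$ and $\Lambda_j=B_j(I+t_jB_j)^{-1}$, with the $t_j$ now free parameters. When $s=1$ we also require all $t_j=0$. A vector $g$ attached to block $j$ *hits* $\theta$ if $g^T\Lambda_jg<0$. Let $E$ be the event that some admissible $\theta$ is hit by no free column. It is semi-algebraic, hence measurable.

Whether a given $g$ hits an admissible $\theta$ is decided by the sign of a polynomial in $\theta$. Under (H1) this polynomial is $g^TMg$, of degree $D=1$ in $v=m+1$ coordinates for $M$. Under (H2), let $d_j=\det(\Gamma_{T_j}^TM\Gamma_{T_j})>0$ and $\hat B_j=d_jB_j$. The entries of $\hat B_j$ are polynomials of degree at most $|T_j|+1$ in $M$, and the polynomial is

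$$g^T\hat B_j\operatorname{adj}(d_jI+t_j\hat B_j)\,g .$$

It has degree at most $D=2n^2$ in $v=m+1+J$ variables.

By Warren's theorem, any $2N$ vectors display at most $\Pi:=(16eDN/v)^v$ patterns of hits. We have $N/v\ge c_1/2$ under (H1), and $N/v\ge(c_1/3)\log n$ under (H2). In both cases $\Pi\le e^{pN/24}$ when $c_1$ is large.

We now use double sampling, as in [8]. Draw an independent copy of each free column. On $E$, fix a witness $\theta$. By Lemma 3.2, each copy hits it with probability at least $p$. For large $c_1$ we have $pN'\ge8$, so by Chebyshev's inequality at least $pN'/2$ copies hit it with probability at least $1/2$.

Next, exchange each free column with its copy independently with probability $1/2$. This preserves the joint law. For a fixed pattern with at least $pN'/2$ hits, the probability that all hits fall among the copies is at most $2^{-pN'/2}$. Therefore

$$\Pr(E)\le2\,\Pi\,2^{-pN/4}\le2e^{pN/24-pN/6}.$$

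Finally, there are at most $(e/\eta)^{\eta N}\le e^{pN/24}$ choices of $(T_1,\dots,T_J)$. A matrix $M$ as in ii) thus exists with probability at most $2e^{-pN/12}$, which is at most $1/2$ for large $c_1$. □

### 3.4. Feasible Points of the Restricted Dual

The next statement goes in the opposite direction. It is needed only for one fixed matrix.

PROPOSITION 3.5. *Let $I+B\succ0$ and $\operatorname{tr}\big(B(I+B)^{-1}\big)\ge24u$, with $u>0$. If $\Gamma$ is a standard Gaussian $(n,k)$ matrix, then*

$$\Pr(\Gamma^TB\Gamma\not\succeq0)\le2\cdot9^ke^{-u}.$$

*Proof.* Obtain $W$ from $B$ by replacing each eigenvalue $x>-1$ with $w=\min(x,2)$. Then $W\preceq B$ and $\|W\|\le2$. Checking the cases $x\le2$ and $x>2$ gives $w-w^2/4\ge x/(1+x)$. Hence

$$\operatorname{tr}W\ge\tfrac14\|W\|_F^2+24u .$$

For a standard Gaussian vector $g$ and $2|\lambda|\,\|W\|<1$, diagonalization gives

$$\log Ee^{\lambda(g^TWg-\operatorname{tr}W)}\le\frac{\lambda^2\|W\|_F^2}{1-2|\lambda|\,\|W\|}.$$

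Thus $|g^TWg-\operatorname{tr}W|\le2\|W\|_F\sqrt u+2\|W\|u$, except with probability $2e^{-u}$ (see [4, Section 2.4]). Apply this to $g=\Gamma z$, with $z$ in a $1/4$-net of the unit sphere of $\mathbb R^k$ having at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So, except with the stated probability,

$$\|\Gamma^TW\Gamma-(\operatorname{tr}W)I\|\le4\|W\|_F\sqrt u+8u\le\tfrac14\|W\|_F^2+24u\le\operatorname{tr}W .$$

Then $\Gamma^TB\Gamma\succeq\Gamma^TW\Gamma\succeq0$. □

## 4. A SIMPLEX-LIKE ALGORITHM

The algorithm keeps a strictly feasible dual point $y$, initially $y_0$, and the best basic solution $X$ found so far. As in [12], "Simplex-like" means that the primal iterates are basic solutions of decreasing cost. Fix $k$, $J$ and a target gap $\epsilon$. Both line searches below are over values of $t$ with $S+tR\succ0$.

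**Step 0.** Put $S=S(y)$. Draw new Gaussian matrices $\Gamma_1,\dots,\Gamma_J$, and let $\mathcal G=\{S^{-1/2}\Gamma_1,\dots,S^{-1/2}\Gamma_J\}$.

**Step 1.** Solve $P(\mathcal G)$ and its dual. If case (a) of Proposition 3.1 holds, go to Step 2. Otherwise take $h$ and $R=-\mathcal A^*h$ from case (b). Let $t\ge0$ maximize $\det(S+tR)$, set $y:=y+th$, and go to Step 0.

**Step 2.** Let $X',y'$ be optimal and let $R=S(y')$. If there is no current $X$, or if $X'$ has lower cost, purify $X'$ and call the result $X$. If $R\succeq0$, STOP and return $(X,y')$. If $\langle C,X\rangle-b^Ty\le\epsilon$, STOP and return $(X,y)$.

**Step 3.** Let $t\in[0,1]$ maximize $\det(S+tR)$. Set $y:=(y+ty')/(1+t)$ and go to Step 0.

A *round* is one pass starting from Step 0. In the variant *with memory*, any finite number of further matrices of full column rank may be added to $\mathcal G$. For $k=1$ one may keep the previous optimal basis, so that the primal Simplex method resumes from it. One may also add eigenvectors of earlier reduced costs.

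**Convergence of the algorithm.** On stopping, the algorithm returns a basic solution of $P$ and a feasible solution of $P^*$ whose gap is at most $\epsilon$. It remains to bound the number of rounds.

THEOREM 4.1. *Let Assumption A hold, together with (H1) or (H2). Let $0<\epsilon\le\gamma_0$ and $\ell:=\log(n\gamma_0/\epsilon)$. The expected number of rounds is*

$$O\left(\frac{\sqrt{n\,(k+\log(nJ))}\;\ell+\Delta_0}{\kappa}\right).$$

*For the variant with memory it is $O\big((n\ell+\Delta_0)/\kappa\big)$.*

*Proof.* The following parameters are used only in the analysis. Let $u=3k+\log(56nJ/c_0)$. Put $\tau=\min(n,24u)$ for the basic algorithm, and $\tau=n$ for the variant with memory. Let

$$\rho:=6\sqrt{n\tau},\qquad\epsilon':=\frac{\epsilon\rho}{4(n+\rho)} .$$

Since $k\le\tau\le n$, we have $6k\le\rho\le6n$.

**i) The potential.** We use the primal-dual potential of [22], shifted by $\epsilon'$ and minimized over the primal variable:

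$$\phi(Y,S):=(n+\rho)\log(\langle Y,S\rangle+\epsilon')-\log\det(YS),$$

$$\Phi(y):=\min\{\phi(Y,S(y))\mid\mathcal AY=b,\ Y\succ0\}.$$

The arithmetic-geometric mean inequality gives

$$\phi(Y,S)\ge n\log n+\rho\log(\langle Y,S\rangle+\epsilon').$$

So on a sublevel set $Y$ is bounded and $\det Y$ is bounded away from zero. Hence the minimum is attained. The same inequality gives $\Phi\ge\Phi_*:=n\log n+\rho\log\epsilon'$. Taking $Y=X_0$, and using $n\epsilon'/\gamma_0\le\rho/4$ and $\gamma_0/\epsilon'\le3n\gamma_0/\epsilon$, we get

$$\Phi(y_0)-\Phi_*\le\Delta_0+n\log\Big(1+\frac{\epsilon'}{\gamma_0}\Big)+\rho\log\Big(1+\frac{\gamma_0}{\epsilon'}\Big)=\Delta_0+O(\rho\ell). \tag{6}$$

Consider one round, conditionally on the past. Let $Y$ attain $\Phi(y)$, and put

$$\mu:=\frac{\langle Y,S\rangle+\epsilon'}{n+\rho}.$$

Stationarity says that $S/\mu-Y^{-1}$ lies in the range of $\mathcal A^*$. Therefore

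$$\mu Y^{-1}=S(\hat y)\quad\text{for some }\hat y. \tag{7}$$

Note that $Y$, $\mu$ and $\hat y$ do not depend on the new matrices $\Gamma_j$.

Let $L=S^{-1/2}\operatorname{span}\{C,A_1,\dots,A_m\}S^{-1/2}$, which contains $I$. Let $E_1$ be the event of Theorem 3.4 for this $L$. If the round does not stop, then $M:=S^{-1/2}RS^{-1/2}$ is nonzero. By (2), $\psi(M)\ge\kappa$ on $E_1$.

**ii) The change of potential.** Suppose that the round does not stop, and let $y_+$ be the new point. We bound $\Phi(y_+)$ by $\phi(Y,S(y_+))$.

If the update is made in Step 1, then $\langle Y,R\rangle=-b^Th\le0$. Hence

$$\Phi(y_+)-\Phi(y)\le-\psi(M). \tag{8}$$

If it is made in Step 3, then $S(y_+)=(S+tR)/(1+t)$. With $w:=(\langle Y,R\rangle+\epsilon')/\mu$ we have

$$\langle Y,S(y_+)\rangle+\epsilon'=\frac{\mu\,(n+\rho+tw)}{1+t},$$

$$\log\det S(y_+)=\log\det S+f_M(t)-n\log(1+t).$$

Using $\log(1+x)\le x$, we obtain

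$$\Phi(y_+)-\Phi(y)\le tw-\rho\log(1+t)-f_M(t). \tag{9}$$

Here $f_M(t)\ge0$, since the line search allows $t=0$. Also $b^Ty'\ge b^Ty$, because $y$ is feasible in $P^*(\mathcal G)$. By (1), $w\le n+\rho$. So the right side of (9) never exceeds $7n$.

Suppose that $w\le\rho/2$. As $\log(1+t)\ge t\log2$ on $[0,1]$, the right side of (9) is at most

$$-\rho t/6-f_M(t)\le0 .$$

On $E_1$ this is at most $-\kappa$. Indeed, if $t=1$ then $\rho/6\ge k\ge\kappa$. If $t<1$, concavity gives $f_M(t)=\psi(M)\ge\kappa$.

**iii) The bound on $w$.** We construct an event $E_2$, of probability at least $1-\kappa/(28n)$, on which $w\le\rho/2$ whenever Step 3 is reached.

First suppose that $\epsilon'/\mu>\rho/4$. Then $(n+\rho)\mu<\epsilon$. If Step 3 is reached, the stopping test has failed, so

$$b^Ty'-b^Ty=\langle C,X'\rangle-b^Ty>\epsilon .$$

By (1), $\mu w=(n+\rho)\mu-(b^Ty'-b^Ty)<0$. In this case $E_2$ is the sure event.

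Now suppose that $\epsilon'/\mu\le\rho/4$. Then $\langle Y,S\rangle/\mu=n+\sigma$, where $\sigma=\rho-\epsilon'/\mu\ge3\rho/4$. We extrapolate from $y$ through $\hat y$ by setting

$$\beta:=\frac{n-\tau}{n+\sigma}\in[0,1),\qquad\bar y:=\frac{\hat y-\beta y}{1-\beta}.$$

By (7), $S(\bar y)=(\mu Y^{-1}-\beta S)/(1-\beta)$. Hence

$$\frac{\langle Y,S(\bar y)\rangle}{\mu}=\frac{\tau}{1-\beta}=\frac{\tau(n+\sigma)}{\sigma+\tau}\le\frac{n\tau}{\sigma}+\tau\le\frac{11}{9}\sqrt{n\tau}\le\frac\rho4. \tag{10}$$

Let $E_2$ be the event that $\bar y$ is feasible in $P^*(\mathcal G)$. On $E_2$ we have $b^Ty'\ge b^T\bar y$. Then (1) and (10) give $\langle Y,R\rangle/\mu\le\rho/4$, so $w\le\rho/2$.

If $\tau=n$, then $\beta=0$ and $S(\bar y)\succ0$. So $E_2$ holds for every family $\mathcal G$, which covers the variant with memory.

Otherwise $\tau=24u$ and $\beta>0$. The matrix $S^{-1/2}S(\bar y)S^{-1/2}$ is then a positive multiple of

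$$B:=(\mu/\beta)\,S^{-1/2}Y^{-1}S^{-1/2}-I .$$

We have $I+B\succ0$ and $\operatorname{tr}(B(I+B)^{-1})=n-\beta(n+\sigma)=24u$. Proposition 3.5, applied to each block, shows that $E_2$ fails with probability at most

$$2J\,9^ke^{-u}\le\frac{c_0}{28n}\le\frac{\kappa}{28n}.$$

**iv) Counting the rounds.** Let $V_i$ be the value of $\Phi-\Phi_*$ after $i$ rounds. By convention, the round that stops lowers $V$ by $\kappa$, so $V_i\ge-\kappa$ always.

By ii) and iii), a round changes $V$ by at most $-\kappa$ on $E_1\cap E_2$, by at most $0$ on $E_2$, and by at most $7n$ in every case. As $\kappa\le n$, the conditional expectation of the change is at most

$$-\kappa\Big(\frac12-\frac1{28}\Big)+7n\cdot\frac{\kappa}{28n}\le-\frac\kappa5 .$$

If $\nu$ denotes the number of rounds, summation gives $-\kappa\le V_0-(\kappa/5)E\min(\nu,i)$ for every $i$. Hence $E\nu\le5V_0/\kappa+5$, and (6) completes the proof. □

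COROLLARY 4.2. *Let Assumption A hold, with $\epsilon$ and $\ell$ as in Theorem 4.1.*

*(a) With $k=1$ and $J=\lceil c_1m\rceil$, the algorithm solves an expected number*

$$O\big(\sqrt{n\log n}\;\ell+\Delta_0\big)$$

*of standard linear programs with $m$ rows and $J$ columns.*

*(b) With $c_1\log n\le k\le n$ and $J=\lceil c_1m\log n/k\rceil$, the expected number of rounds is*

$$O\big(\sqrt{n/k}\;\ell+\Delta_0/k\big).$$

*With memory, the bounds are $O(n\ell+\Delta_0)$ and $O((n\ell+\Delta_0)/k)$, respectively.*

*Proof.* Linear independence gives $m\le n^2$, so $\log(nJ)=O(\log n)$. Apply Theorem 4.1, with (H1) for (a) and (H2) for (b). □

*Remark 4.1:* A well-centered start is often immediate. For the constraints $X_{ii}=1$, take $X_0=I$ and $S_0=C+\lambda I$ with $\lambda>2\|C\|_F$. The inequalities $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$ give $\Delta_0\le1/4$.

*Remark 4.2:* One artificial column can also provide a centered start. Suppose that $S_0\succeq S(y^*)$ for a dual optimum $y^*$. When $I$ is in the range of $\mathcal A^*$, this holds for $S_0=C+\lambda I$ with $\lambda$ large. Choose $\mu_0>0$ with $\mu_0\ge2b^T(y^*-y_0)$. Add a variable $\xi\ge0$, as a new diagonal entry, with column $a=b-\mu_0\mathcal A(S_0^{-1})$ and cost $\mu_0+a^Ty_0$.

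The pair $\operatorname{diag}(\mu_0S_0^{-1},1)$, $\operatorname{diag}(S_0,\mu_0)$ is strictly feasible for the enlarged program, and it has $\Delta_0=0$. The slack of the new column at $y^*$ is

$$\mu_0-b^T(y^*-y_0)+\mu_0\langle S_0^{-1},S_0-S(y^*)\rangle\ge\mu_0/2 .$$

So the optimal value is unchanged, and a gap of at most $\epsilon$ forces $\xi\le2\epsilon/\mu_0$. With this start, the original equations hold only up to the residual $\xi a$.

## 5. CONCLUSION

Basic solutions and reduced costs of restricted programs are enough for a linearly convergent method on strictly feasible semi-definite programs. From a well-centered start, linear programs with $O(m)$ columns attain the classical interior point iteration bound up to logarithmic factors. Blocks of order $k\ge c_1\log n$ replace $\sqrt n$ by $\sqrt{n/k}$. This answers the efficiency question of [12] for a randomized pricing rule, with efficiency measured in restricted programs. We have not bounded the number of pivots within each restricted program, and the method has not been tested numerically.

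## APPENDIX

Two examples show the limits of the algorithm without memory. Both start from $y_0=0$ and have $\Delta_0=0$.

**1- The number of rounds.** Let $n$ be even and $k\le n/2$. Take

$$m=1,\qquad C=I,\qquad A_1=\operatorname{diag}(I_{n/2},0),\qquad b=1,\qquad X_0=(2/n)I .$$

Then $S(y)=\operatorname{diag}((1-y)I,I)$, and the optimal value is $1$.

Split each $\Gamma_j$ into its upper and lower halves $U_j$ and $V_j$. Let $a$ be the largest number with $V_j^TV_j\succeq aU_j^TU_j$ for all $j$. Almost surely $0<a<\infty$. The restricted dual optimum satisfies $1-y'=-a(1-y)$, so $R\not\succeq0$. Hence the algorithm cannot stop before $1-y\le\epsilon$.

Step 3 maximizes $(1-ta)(1+t)$ and multiplies $1-y$ by

$$\chi=\frac{1-ta}{1+t}=\begin{cases}1,&a\ge1,\\ a,&1/3\le a\le1,\\ (1-a)/2,&a\le1/3.\end{cases}$$

These factors are independent and identically distributed from round to round, and $\chi\ge\max\{1/3,\min(a,1)\}$.

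Let $\zeta$ be the largest relative deviation from $\sqrt{n/2}$ of a singular value of any $U_j$ or $V_j$. For each of these matrices, all singular values lie within $\sqrt k+x$ of $\sqrt{n/2}$, except with probability $2e^{-x^2/2}$ [6]. A union bound gives $E\zeta=O(\sqrt{(k+\log J)/n})$.

If $\zeta\le1/2$, then $a\ge(1-\zeta)^2/(1+\zeta)^2$, so $\log(1/\chi)\le5\zeta$. If $\zeta>1/2$, then $\log(1/\chi)\le\log3\le5\zeta$ as well. By Wald's identity, the expected number of rounds is

$$\Omega\left(\sqrt{\frac{n}{k+\log J}}\ \log\frac1\epsilon\right).$$

Thus, for $\epsilon\le1/n$ and $k\le n/2$, Corollary 4.2(b) is sharp up to a constant. Corollary 4.2(a) is sharp up to a factor $O(\sqrt{\log n})$.

**2- The number of columns.** Take $m=n$, $C=I$ and the constraints $Xe_1=e_1$, with $X_0=I$. Every feasible $X$ has $e_1$ in its range. If $Jk<m$, then almost surely $e_1$ is not in the span of the sampled columns, whatever positive definite covariance is used. Every restricted program is then infeasible, and the algorithm never stops. So the order of the number of columns in Corollary 4.2(a) cannot be reduced.
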